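# HIGH-LYING MINIMA OF LINEAR TOEPLITZ NETWORKS: DEAD TIME AND A SQUARE-ROOT LAW FOR WIDTH

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Neural Control (ANC) architecture enforces causality by making every weight matrix triangular. We ask whether this constraint alone creates non-global local minima, and how many parallel arrays are needed to remove them. We treat layered networks of linear neurons, with $w$ arrays per hidden layer, that identify a single-input, single-output linear plant under mean-square error with positive definite input covariance. If the plant's dead time $k$ is less than $w(w+1)/2$, every local minimum is global, at every depth. If $k\ge 14w^2$, or if $w=1$ and $k\ge1$, then sufficiently deep networks with sufficiently long arrays have non-global local minima for a suitable covariance. For a pure delay, that covariance can be arbitrarily close to white. The worst-case width requirement is therefore of order $\sqrt{k}$.

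## Introduction

Hyland [1] builds networks for identification and control from stacks of neurons, called dynamic arrays, joined by "Toeplitz synapses". The weights of such a synapse are adjusted independently. The only constraint is triangularity, which prevents later data from affecting earlier data. The last technical section of [1] conjectures that the learning rule escapes high-lying local minima of the error. We consider a prior question. If the neurons are linear and the plant is exactly representable, can causality itself produce such minima?

Without the constraint, the answer is well known. Baldi and Hornik [2] showed that two-layer linear networks have no non-global local minima under squared error, and Kawaguchi [3] treated arbitrary depth. Laurent and von Brecht [4] allowed any differentiable convex loss when there is no bottleneck. Lu and Kawaguchi [5] and Zhang [6] showed that depth does not create bad minima where the shallow problem has none.

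Constraints can change this. Kohn, Merkh, Montúfar and Trager [7] found non-global minima in linear convolutional networks, whose weights are tied along diagonals. Lin, Sun and Zhang [8] found them for particular sparse two-layer patterns. Le, Riccietti and Gribonval [9] gave conditions on two fixed supports that exclude them. To our knowledge, deep products of untied causal matrices have not been treated.

These products behave differently from dense ones. One array per layer already represents every causal map, and two arrays remove all bad minima at depth two. Yet no fixed number of arrays suffices for all depths and plants. The number needed grows as the square root of the plant's dead time.

We borrow three ideas. From [4] come perturbations that preserve the product, and the chain of null vectors used in Theorem 1. An example in [8] bounds a bilinear gain by squared errors, as we do in the last step of Theorem 2. Theorem 3 adapts the path construction of Venturi, Bandeira and Bruna [10].

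The next section defines the networks. Sections 3 and 4 give the two halves of the square-root law.

## Network Description

Label the $L$ positions of an array by consecutive integers, called *times*, increasing toward the present. This reverses the order in [1], so our matrices are lower triangular.

A *cascade* of depth $N\ge2$ and width $w$ has layers $0,\dots,N$. Layers $0$ and $N$ consist of one array each, and every other layer consists of $w$ arrays. The neurons of layer $\ell$ at time $t$ form the *cell* $(\ell,t)$. Each array feeds every array of the next layer through a Toeplitz synapse. Thus the real matrix $W_\ell$ leading into layer $\ell$ is arbitrary except that it is *causal*: no neuron feeds one at an earlier time. With the activation $g(x)=x$, put

$$B_0=I,\qquad B_\ell=W_\ell\cdots W_1,\qquad P=B_N. \tag{1}$$

The tapped training and reference signals are assumed to satisfy $\bar\eta=T\bar\xi+\nu$. Here $T$ is lower triangular, and $\nu_i\bar\xi_j$ averages to zero over the training record whenever $j\le i$. Let $\Sigma$ be the average of $\bar\xi\bar\xi^T$. We call it the covariance and always assume that it is positive definite. Up to an additive constant, the averaged error is

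$$J(W)=\tfrac12\operatorname{tr}\,(P-T)\Sigma(P-T)^T. \tag{2}$$

Its minimum is zero. A *high-lying minimum* is a local minimizer, not necessarily strict, with $J>0$.

The plant has *dead time* $k<L$ if $T_{ij}=0$ for $i<j+k$ and all entries $T_{j+k,j}$ are nonzero. For a time-invariant plant, $k$ is the index of the first nonzero impulse response coefficient. The pure delay is $S^k$, where $S$ is the lower shift matrix.

Write $\Sigma=CC^T$ with $C$ lower triangular. The invertible substitution $W_1\mapsto W_1C$ turns (2) into $\frac12\|P-TC\|_F^2$, and $TC$ has the same dead time as $T$. We refer to this as whitening.

Finally, $e_j$ denotes a unit row vector, $E_t=\operatorname{span}\{e_j:j\le t\}$, and $P_i,T_i$, and so on denote matrix rows.

## 3. Conditions That Exclude High-Lying Minima

In this section the times are $1,\dots,L$. Let $R_\ell(t)$ be the span of the rows of $B_\ell$ at times up to $t$. Causality gives

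$$R_\ell(t)\subseteq R_{\ell-1}(t)\subseteq E_t. \tag{3}$$

Let $\rho(W)$ be the sum of $\dim R_\ell(t)$ over all hidden cells. In each hidden cell, choose neurons whose rows extend a basis of $R_\ell(t-1)$ to a basis of $R_\ell(t)$. Call these *basic* and the others *spare*.

Fix an input time $j$. Let $\sigma_\ell$ be the first $t$ with $e_j\in R_\ell(t)$, or $L+1$ if there is none. Then $j=\sigma_0\le\sigma_1\le\cdots$. Let $U_\ell$ count the spare neurons of layer $\ell$ at times in $[\sigma_{\ell-1},\sigma_\ell)$, and put

$$U=\sum_{\ell=1}^{N-1}U_\ell,\qquad D=\sigma_{N-1}-j. \tag{4}$$

Thus sample $j$ is held up for $D$ time steps and passes over $U$ spare neurons.

**Lemma 1**

If $U>D$, there are weights arbitrarily close to $W$ with the same product $P$ and a larger value of $\rho$.

*Proof:* Appendix A.

**Theorem 1**

For every $L$ and every positive definite $\Sigma$, the cascade has no high-lying minimum in either of the following cases:

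(a) The plant has dead time $k<w(w+1)/2$. The depth is arbitrary.

(b) $w\ge2$ and $N\le 2+(w-1)\ln(w-1)$. The causal matrix $T$ is arbitrary.

*Proof:* By whitening, take $\Sigma=I$. Given a local minimizer, choose an open ball on which it minimizes $J$. Among the points of this ball with the same product, choose $W$ to maximize $\rho$. This point is also a local minimizer, and Lemma 1 gives $U\le D$ for every $j$.

Suppose that $G=T-P\ne0$. Stationarity with respect to $W_N$ gives

$$G_i\perp R_{N-1}(i)\quad\text{for all } i. \tag{5}$$

Since $G_i\in E_i$, there is a first time $j$ with $R_{N-1}(j)\ne E_j$. We use this $j$ in (4), so that $D\ge1$. For a hidden layer $\ell$ and $j\le t<\sigma_\ell$, we have $R_\ell(j-1)=E_{j-1}$ and $R_\ell(t)\ne E_t$. Hence

$$\text{layer }\ell\text{ has at most }t-j\text{ basic neurons at times }j,\dots,t. \tag{6}$$

We show that $U>D$, a contradiction.

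*Case (a).* By (5), the columns of $G$ before column $j$ vanish. We claim that column $j$ also vanishes.

Let $m$ be the first layer with $\sigma_m>j$. Choose a row $y$, supported at times up to $j$, with $yB_{m-1}=e_j$. For $m\le\ell<N$, let $a_\ell$ be the unit column of a neuron in cell $(\ell,j)$. That neuron is spare, so some row $y_\ell$, supported at times up to $j$, satisfies

$$y_\ell B_\ell=0,\qquad y_\ell a_\ell=1. \tag{7}$$

Fix $i\ge j$, put $a_N=e_i^T$, and set $W_{\ell+1}(\theta)=W_{\ell+1}+\theta a_{\ell+1}y_\ell$ for $m\le\ell<N$. These changes are causal and alter no $B_\ell$. For small $\theta$ they therefore give local minimizers. Stationarity with respect to $W_m$, in the direction $a_my$, reads

$$\big\langle G,\;W_N(\theta)\cdots W_{m+1}(\theta)\,a_me_j\big\rangle=0. \tag{8}$$

The coefficient of $\theta^{N-m}$ is $G_{ij}$, which proves the claim.

Now let $i\le\min(j+k,L)$. The row $T_i$ is supported in columns up to $j$, so $G_i\perp T_i$. By (5), also $G_i\perp P_i$. Therefore $G_i=0$. Since $G\ne0$, it follows that $j+k<L$ and

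$$T_{j+k}=P_{j+k}\in R_{N-1}(j+k).$$

This space contains $E_{j-1}$, and $T_{j+k,j}\ne0$, so it contains $e_j$. Thus $1\le D\le k$, and in particular $w\ge2$.

The intervals $[\sigma_{\ell-1},\sigma_\ell)$ partition $[j,j+D)$. By (6), the cell counted in $U$ at time $j+r$ has at least $w-r$ spare neurons. If $D\le w$, this gives $U\ge w+D-1>D$. If $D>w$, it gives $U\ge w(w+1)/2>k\ge D$.

*Case (b).* Put $d_\ell=\sigma_\ell-j$. When $d_\ell>d_{\ell-1}$, (6) gives $U_\ell\ge w(d_\ell-d_{\ell-1})-(d_\ell-1)$. Consequently, for every hidden layer,

$$(w-1)d_\ell\le wd_{\ell-1}+U_\ell, \tag{9}$$

with strict inequality at least once. Put $\beta=w/(w-1)$. Iterating from $d_0=0$ yields $D<\beta^{N-2}U/(w-1)$. Since $\ln\beta\le1/(w-1)$, the hypothesis gives $\beta^{N-2}\le w-1$. Hence $D<U$. □

## 4. High-Lying Minima at Every Width

We now construct weights that reproduce a pure delay except for one sample, which no small adjustment can profitably restore. Assume $L\ge3k+1$ and $k\ge1$, and relabel the times so that they include $[-k,2k]$. The missing sample will be the one at time $0$.

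The first half of the network is specified by a *schedule* of length $n$. It places two kinds of tokens in cells, with at most $w$ tokens in each hidden cell.

- For each input time $j$, *carrier* $j$ occupies times $j=s_0(j)\le\dots\le s_n(j)$ in successive layers. The value $\infty$ means that it is absent.
- *Guards* are labelled by distinct output times. Guard $i$ first appears in some layer $\ell\ge1$ and then occupies times $0\le g_\ell(i)\le\dots\le g_n(i)\le i$.

Carrier $j$ *skips* cell $(\ell,t)$ if $s_{\ell-1}(j)\le t<s_\ell(j)$. It then *meets* every guard in that cell. A guard will be wired to its output, so that any signal leaking into it appears there as error.

The schedule is *admissible* if the following hold for some integer $0\le c\le k$.

**(S1)** Every skipped cell holds $w$ tokens.

**(S2)** If carrier $j$ meets guard $i$ in layer $\ell$, then $g_{\ell'}(i)<s_{\ell'-1}(j)$ for $\ell<\ell'\le n$, and $i<s_n(j)$.

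**(S3)** If carrier $j$ meets guard $i$, then $i<k$ or $j>c$.

**(S4)** Carriers outside $[0,k]$ never move. Also $s_n(j)\le c$ for $0<j\le c$, while $k<s_n(j)\le k+c$ for $c<j\le k$, and $s_n(0)>k+c$.

**(S5)** For every guard $i$, we have $i\le k+c$, and carrier $k-i$ never moves. In particular, $i\ne k$.

**Lemma 2**

An admissible schedule exists with $n=1$ if $w=1$ and $k\ge1$. One exists with $n<2k$ if $w\ge2$ and $k\ge14w^2$.

*Proof:* Appendix B.

An admissible schedule defines weights $W^0$ of depth $N=2n+1$. In layers $0,\dots,n$, give each token its own neuron and join its successive neurons by unit weights. Obtain layers $n+1,\dots,N$ by applying the reflection $(\ell,t)\mapsto(N-\ell,k-t)$ to the schedule and reversing the arrows. A star denotes a reflected token. Thus $(\text{carrier }j)^*$ leads to output $k-j$, and we use one such token for each output.

In the middle matrix $W_{n+1}$, place unit weights on

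$$\begin{aligned}
\text{carrier }j&\to(\text{carrier }{-j})^*\qquad(j\ne0),\\
\text{guard }i&\to(\text{carrier }k-i)^*,\\
\text{carrier }k-i&\to(\text{guard }i)^*,
\end{aligned} \tag{10}$$

whenever both ends exist. All other weights are zero. The first line is causal because (S4) gives $s_n(j)+s_n(-j)\le k$ for $j\ne0$. The other two are causal by (S5) and $g_n(i)\le i$.

Guards receive nothing from the input, and reflected guards send nothing to the output. The product is therefore

$$P^0=S^k-e_k^Te_0. \tag{11}$$

For nearby weights put $\Delta=P-P^0$ and $\delta=\|\Delta\|_F$. Order symbols refer to $W\to W^0$. In particular, $o(\delta)$ is bounded by $\delta$ times a quantity that tends to zero in this limit.

**Lemma 3**

For every neuron $x$ of layer $n$ at a time up to $k$, we have $(B_n)_{x0}=O(\delta)$. Moreover,

$$(B_n)_{x0}=\begin{cases}\Delta_{i0}+o(\delta)&\text{if }x\text{ is guard }i<k,\\ \Delta_{j+k,0}+o(\delta)&\text{if }x\text{ is carrier }j,\ 0<j\le c.\end{cases} \tag{12}$$

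*Proof:* Appendix C.

The estimates are in terms of the change in the product, which may be far smaller than the change in the weights. This is what allows us to exclude descent of every order.

**Theorem 2**

Let $L\ge3k+1$. Suppose either that $w=1$, $k\ge1$ and $N\ge3$, or that $w\ge2$, $k\ge14w^2$ and $N\ge4k$.

(a) Let $0<\gamma<1$, and let $\Gamma$ be the identity matrix with its entry at time $0$ replaced by $\gamma$. For $T=S^k$ and $\Sigma=\Gamma^2$, there is a local minimum with $J=\gamma^2/2$.

(b) For every plant with dead time $k$, some positive definite $\Sigma$ gives a high-lying minimum.

*Proof:* First take $N=2n+1$, with $n$ from Lemma 2. In (a), the whitened target is $P^0+\gamma e_k^Te_0$. Hence $J(W^0)=\gamma^2/2$ and

$$J(W)-J(W^0)=\tfrac12\delta^2-\gamma\Delta_{k0}. \tag{13}$$

With $A=W_N\cdots W_{n+2}$,

$$\Delta_{k0}=\sum_{x,y}A_{k,y^*}\,(W_{n+1})_{y^*x}\,(B_n)_{x0}. \tag{14}$$

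By causality, only neurons $x,y$ of layer $n$ at times in $[0,k]$ contribute.

The construction is symmetric under reflection, which sends the matrix position $(a,b)$ to $(k-b,k-a)$. Lemma 3, applied to the reflected network, gives $A_{k,y^*}=O(\delta)$. It also gives $A_{k,y^*}=\Delta_{k,k-i}+o(\delta)$ when $y$ is guard $i<k$, and $A_{k,y^*}=\Delta_{k,-j}+o(\delta)$ when $y$ is carrier $j\in(0,c]$.

We may therefore replace $W_{n+1}$ by $W^0_{n+1}$ in (14), with error $o(\delta^2)$. The first line of (10) contributes nothing, since one of the carriers $\pm j$ is at a negative time. The other lines contribute only for $i<k$, and then $0<k-i\le c$ by (S4) and (S5). Thus

$$\Delta_{k0}=\sum_{\text{guards }i<k}\big(\Delta_{k,i-k}\Delta_{i0}+\Delta_{k,k-i}\Delta_{2k-i,0}\big)+o(\delta^2). \tag{15}$$

No entry of $\Delta$ occurs twice in this sum, so $|\Delta_{k0}|\le(\frac12+o(1))\delta^2$. By (13),

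$$J(W)-J(W^0)\ge\tfrac12\big(1-\gamma-o(1)\big)\delta^2\ge0 \tag{16}$$

near $W^0$.

For greater depth, insert identity factors beside $W_{n+1}$. A small perturbation of these factors amounts to a small causal perturbation of $W_{n+1}$. This proves (a).

For (b), write $T=S^kH$, where row $j$ of $H$ is $T_{j+k}$ if that row exists and $e_j$ otherwise. Then $H$ is lower triangular and invertible. Take $C=H^{-1}\Gamma$ and $\Sigma=CC^T$. The whitened target is $S^k\Gamma$, as in (a). □

The covariance in (a) arises from a single training signal. Feed the pure delay a pulse train of period $L$, and average over $qL-1$ consecutive instants, where $q\ge2$. With a suitable phase, the pulse visits position $0$ exactly $q-1$ times and every other position $q$ times. Then $\Sigma$ is proportional to $\Gamma^2$ with $\gamma^2=1-1/q$. The condition on $\nu$ holds, because $\nu_i\ne0$ only when the pulse in the array is at time $i-k+L>i$.

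The two theorems combine as follows.

**Corollary**

Let $w^*(k)$ be the least width from which on no cascade has a high-lying minimum, whatever the depth, the array length, the positive definite covariance and the plant of dead time $k$. Then $w^*(0)=1$, $w^*(1)=w^*(2)=2$, and

$$\sqrt{k/14}\;<\;w^*(k)\;\le\;\big\lceil\sqrt{2k}\,\big\rceil\qquad(k\ge1). \tag{17}$$

For each $w\ge2$, the least depth at which a high-lying minimum can occur exceeds $2+(w-1)\ln(w-1)$ and is at most $56w^2$.

*Proof:* Theorem 1(a) gives the upper bounds on $w^*$, and Theorem 2 the lower bounds. The depth bounds follow from Theorem 1(b) and from Theorem 2 with $k=14w^2$. □

Although these minima admit no local descent, no barrier surrounds them.

**Theorem 3**

For every cascade, causal $T$ and positive definite $\Sigma$, any weights can be joined to a global minimizer by a continuous path on which $J$ does not increase.

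*Proof:* Suppose $R_{N-1}(j)\ne E_j$, with $j$ least. Choose $m,y,a_m,y_m$ as for (7), which did not require minimality.

Move $W_{m+1}$ linearly to $W_{m+1}(I-a_my_m)$. No $B_\ell$ changes, and afterwards $W_{m+1}a_m=0$. Next move $W_m$ linearly to $W_m+a_my$. Among all the $B_\ell$, this changes only one row of $B_m$, and it makes $R_m(j)=E_j$.

The pair $(j,m)$ has increased lexicographically while $P$ has stayed fixed. After finitely many repetitions, $R_{N-1}(t)=E_t$ for all $t$. Some causal $W_N'$ then satisfies $W_N'B_{N-1}=T$, and $J$ is nonincreasing along the segment from $W_N$ to $W_N'$. □

## 5. Conclusion

Causality alone produces high-lying minima in linear Toeplitz cascades. One array per layer avoids them when the plant has direct feedthrough. For dead time $k\ge1$, order $\sqrt k$ arrays are necessary and sufficient to avoid them for all depths, array lengths and covariances.

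The constant in (17) remains undetermined, as does the critical depth between the orders $w\ln w$ and $w^2$. Our examples approach white covariance but do not settle the case of exactly stationary covariance. The results concern the averaged error surface, and make no claim about whether the ANC learning rule escapes these minima.

## Appendix A

### Proof of Lemma 1

For $1\le\ell<N$, let $x_\ell$ be an unknown column supported on the $U_\ell$ spare neurons counted in (4). Define

$$z_0=0,\qquad z_\ell=W_\ell z_{\ell-1}+x_\ell. \tag{A.1}$$

By causality, $W_Nz_{N-1}$ vanishes before time $j$. Requiring it to vanish at times $j,\dots,\sigma_{N-1}-1$ imposes $D$ homogeneous linear equations on $U>D$ unknowns. Take a nonzero solution, and put $x_N=-W_Nz_{N-1}$ and $z_N=0$. Every $x_\ell$ is now supported at times at least $\sigma_{\ell-1}$.

If $\sigma_{\ell-1}\le L$, choose a row $q_\ell$, supported at times up to $\sigma_{\ell-1}$, with $q_\ell B_{\ell-1}=e_j$. Otherwise $x_\ell=0$, and we put $q_\ell=0$. For small $\theta$, define the causal matrices

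$$W_\ell(\theta)=W_\ell+\frac{\theta\,x_\ell q_\ell}{1+\theta\,q_\ell z_{\ell-1}}. \tag{A.2}$$

Induction on $\ell$ gives the exact identity

$$B_\ell(\theta)=B_\ell+\theta z_\ell e_j. \tag{A.3}$$

Since $z_N=0$, the product is unchanged.

No rank decreases for small $\theta$. In the first layer with $x_\ell\ne0$ we have $z_\ell=x_\ell$, so the basic rows are unchanged. Some spare row, at a time $t<\sigma_\ell$, gains a nonzero multiple of $e_j\notin R_\ell(t)$. Hence $\dim R_\ell(t)$ increases. □

## Appendix B

### Proof of Lemma 2

For $w=1$, take $c=k$ and $s_1(0)=\infty$. Leave all other carriers in place, and put guard $0$ in cell $(1,0)$. Conditions (S1)-(S5) are immediate.

For $w\ge2$, put $v=w-1$. We describe an operation called a sweep and apply it twice.

**Motion of the carriers.** A sweep has integer parameters $a$, $\lambda\ge2v$ and $f>a+h$, where $h=v\lambda$. Initially carrier $0$ is at time $a$, and each carrier $j>a$ is at time $j$. All other carriers are at times up to $a$, and all guards are before time $a$. The sweep uses one layer for each step $t=a,\dots,f$.

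- In a *gathering step*, $a\le t\le a+h$, carrier $j\in(a,t]$ moves to time
$$t+1+\lfloor(t-j)/v\rfloor. \tag{B.1}$$
Carrier $0$ follows the same formula with $j=a$.
- In a *rolling step*, $a+h<t\le f$, the $v$ gathered carriers at time $t$ move to time $t+\lambda$. Carrier $0$ moves from $t+\lambda$ to $t+\lambda+1$.

In either kind of step, the cell at time $t$ is then filled to $w$ tokens with guards, which are said to be on duty. All other tokens keep their times.

After step $t$, each cell at a time $t'>t$ holds carrier $t'$ and at most $v$ moved carriers. It holds exactly $v$ if it precedes carrier $0$, and no moved carrier lies beyond carrier $0$. Every move starts at a time at least $t$. Thus the capacities are respected and (S1) holds.

Meetings at step $t$ occur only in the cell at time $t$. By (B.1), the gathering steps at which carrier $j$ meets guards lie in $[j,j+v]$. All meetings of carrier $0$ in the sweep occur at steps in $[a,a+v]$.

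**Choice of the guards.** Put $p(t)=\lceil(t+f)/2\rceil$ and $p_0=p(a+h+1)\le f$. Rolling step $t$ uses the $v$ guards

$$p(t),\ \dots,\ p(t)+v-1. \tag{B.2}$$

For the gathering steps, take sets of $w^2$ labels

$$X\subseteq[a+v,p_0),\qquad Y\subseteq[a+h,p_0), \tag{B.3}$$

which are equal or disjoint. Divide each into $w$ teams of $w$, in the same way if they are equal. Step $t$ uses as many guards as it needs from team $t\bmod w$, taken from $X$ if $t\le a+v$ and from $Y$ otherwise. Every guard's time is then nondecreasing and at most its label.

To check (S2), suppose that a carrier and a guard meet at step $t$. Just before any later step $t'$, the carrier is at a time at least $t'$. Just after that step, the guard is at a time at most $t'$. The first inequality of (S2) can therefore fail only if they meet again.

A gathering guard's duties are at least $w$ steps apart, so it meets no carrier twice. A rolling guard serves for at most $2v$ consecutive steps, while a rolled carrier is next reached $\lambda\ge2v$ steps later. So no second meeting occurs.

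Every moved carrier ends after time $f$, and hence after all labels in $X\cup Y$. A carrier that meets guards at rolling step $t$ ends at a time at least

$$\max(f+1,\,t+2v)\ge\tfrac12(t+f+1)+v\ge p(t)+v.$$

This proves the second inequality of (S2).

**The two sweeps.** Put $c=k-4vw$, so that $c>10w^2$. Use the following parameters.

| Sweep | $a$ | $\lambda$ | $f$ | $X$ | $Y$ |
|---|---|---|---|---|---|
| First | $0$ | $2v$ | $c-2v-1$ | $[4vw,\,4vw+w^2)$ | $X$ |
| Second | $c$ | $4w$ | $k+c-4w$ | $[c+v,\,c+v+w^2)$ | $(k,\,k+w^2]$ |

In the first sweep, $p_0\ge c/2>5w^2$. In the second, $a+h=k$ and $p_0>k+(c-4w)/2>k+w^2$. Also, every label $i$ in the second set $X$ satisfies

$$3v^2+v\le k-i\le c. \tag{B.4}$$

Thus (B.3) holds in both sweeps, and the second sets $X$ and $Y$ are disjoint.

The first sweep leaves carriers $1,\dots,2v^2$ before time $c$, and carrier $0$ at time $c$. Its guards have labels in $[4vw,c)$. They never move again, so (S2) continues to hold for them.

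The second sweep leaves carriers $c+1,\dots,k$ in $(k,k+c]$, and carrier $0$ at time $k+c+1\le2k$. Its guard labels lie in $(c,k+c)$. No other carriers move, which proves (S4).

All guards of the first sweep, and all guards that meet carrier $0$, have labels below $k$. This proves (S3).

Finally, $k-i\in(2v^2,c]$ for the guards of the first sweep and, by (B.4), for those of the second set $X$. For every other guard, $k-i<0$. This proves (S5).

The length is $n=(c-2v)+(k-4w+1)<2k$. □

## Appendix C

### Proof of Lemma 3

**Residuals.** For $\ell\le n$, let $K_\ell(t)=\{j:j\le t<s_\ell(j)\}$. Let $V_\ell(t)$ be the span of the rows of $B_\ell$ belonging to carriers at times up to $t$. The row of carrier $j$ tends to $e_j$, and every non-carrier row tends to zero. Near $W^0$, therefore,

$$E_t=V_\ell(t)\oplus\operatorname{span}\{e_j:j\in K_\ell(t)\}. \tag{C.1}$$

Let $\pi_{\ell,t}$ be the projection onto the second summand along the first. It tends to the coordinate projection.

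For a neuron $x$ in cell $(\ell,t)$, let $b_x$ be its row of $B_\ell$ and put $r_x=\pi_{\ell,t}b_x$. Carriers have $r_x=0$. Write $r_x(j)$ for the $j$th coordinate, and let $\varepsilon$ be the largest $|r_x(j)|$ in layers up to $n$.

If $y$ is in layer $\ell$ at a time up to $t$, then $b_y-r_y\in V_\ell(t)$. Hence

$$\pi_{\ell,t}b_y=\pi_{\ell,t}r_y,\qquad(\pi_{\ell,t}b_y)(j)=r_y(j)+o(\varepsilon)\quad(j\in K_\ell(t)). \tag{C.2}$$

Apply $\pi_{\ell-1,t}$ to $b_x=\sum_y(W_\ell)_{xy}b_y$. If $x$ is a carrier at a time up to $t$, its weights from non-carriers tend to zero, so the result is $o(\varepsilon)$. If $x$ is a non-carrier in cell $(\ell,t)$, then $b_x-r_x$ is a bounded combination of those carrier rows. Thus $\pi_{\ell-1,t}r_x=\pi_{\ell-1,t}b_x+o(\varepsilon)$, and (C.2) gives

$$r_x(j)=r_{x^-}(j)+o(\varepsilon)\qquad(j\in K_{\ell-1}(t)). \tag{C.3}$$

Here $x^-$ is the preceding neuron of the same guard. The term is omitted if there is no such neuron.

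Let $x_i$ be the neuron of guard $i$ in layer $n$. At $W^0$, it is the only non-carrier of that layer that feeds output $i$, and its gain is one. Hence (C.2) also gives

$$(\pi_{n,t}P_i)(j)=r_{x_i}(j)+o(\varepsilon)\qquad(i\le t,\ j\in K_n(t)), \tag{C.4}$$

with the first term on the right omitted if there is no guard $i$.

**The bound $\varepsilon=O(\delta)$.** Consider a non-carrier $x$ in cell $(\ell,t)$ and a coordinate $j$. There are three possibilities.

- If $j\notin K_\ell(t)$, then $r_x(j)=0$.
- If $j\in K_{\ell-1}(t)$, then (C.3) applies.
- Otherwise carrier $j$ skips the cell. By (S1), $x$ is a guard that it meets.

Tracing backward, every $r_x(j)$ is therefore within $o(\varepsilon)$ either of zero or of its value at a meeting of carrier $j$ with the same guard.

Consider a meeting of carrier $j$ with guard $i$. By (S2), equation (C.3) applies along that guard in every later layer, and (C.4) applies with $t=i$. The value at the meeting is thus $(\pi_{n,i}P_i)(j)+o(\varepsilon)$.

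Now $P_i=e_{i-k}+\Delta_i$, and (S4) gives

$$E_{-1}=V_n(-1),\qquad E_c=V_n(c)\oplus\mathbf R e_0. \tag{C.5}$$

If $i<k$, it follows that $\pi_{n,i}e_{i-k}=0$. If $k<i\le k+c$, then $0\in K_n(i)$ and $\pi_{n,i}e_{i-k}$ is a multiple of $e_0$, while $j\ne0$ by (S3). In both cases $(\pi_{n,i}P_i)(j)=O(\delta)$. Consequently $\varepsilon\le O(\delta)+o(\varepsilon)$, so

$$\varepsilon=O(\delta). \tag{C.6}$$

By (S3), no guard $i>k$ meets carrier $0$. The backward trace therefore also gives

$$r_{x_i}(0)=o(\delta)\qquad(i>k). \tag{C.7}$$

**The entries in column zero.** Define the linear functional $\phi(u)=(\pi_{n,k+c}u)(0)$ on $E_{k+c}$. It satisfies $\phi(e_0)=1$, $\phi(e_j)=0$ for $j<0$, and $\phi(e_j)\to0$ for $j>0$.

For $0<j\le c$, equations (C.4), (C.6) and (C.7) give $\phi(P_{j+k})=o(\delta)$. Since $P_{j+k}=e_j+\Delta_{j+k}$,

$$\phi(e_j)=-\Delta_{j+k,0}+o(\delta). \tag{C.8}$$

The row $b$ of carrier $j$ in layer $n$ lies in $E_c$, tends to $e_j$, and is annihilated by $\phi$. Hence

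$$0=b(0)+\sum_{0<j'\le c}b(j')\phi(e_{j'})=b(0)-\Delta_{j+k,0}+o(\delta).$$

This proves the second line of (12). By (S4), every other carrier at a time up to $k$ is at a negative time, so its entry in column $0$ vanishes.

For a non-carrier $x$ of layer $n$ at a time up to $k$, the row $b_x-r_x$ is a combination of these carrier rows, with coefficients tending to zero. Therefore

$$(B_n)_{x0}=r_x(0)+o(\delta)=O(\delta).$$

If $x=x_i$ with $i<k$, then (C.4) and (C.5) give

$$r_x(0)=(\pi_{n,i}\Delta_i)(0)+o(\delta)=\Delta_{i0}+o(\delta).$$

This proves the first line of (12). □
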